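\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{Polynomial-time unseeded graph matching for smooth graphons:\\ an oracle inequality with the optimal exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a polynomial-time method that matches a network generated by a piecewise $\alpha$-H\"older graphon, with $d$-dimensional latent positions, to a network with arbitrary edge probabilities. For dense networks its loss is at most $1+o(1)$ times that of the best permutation, plus $(\log n)^{-1/2-\alpha/d+o(1)}$. The method does not need to know $\alpha$ or $d$. Under the randomized Exponential Time Hypothesis, the exponent $1/2+\alpha/d$ in this inequality is optimal for every $\alpha$ and $d$, even if both networks are smooth and any constant leading factor is allowed. For two networks from one Lipschitz graphon, we improve the rate $(\log\log n/\log n)^{1/2}$ of Zhang (2018) to $(\log\log n)^3/(\log n)^{3/2}$. The method is also consistent for every measurable graphon as soon as the degrees diverge.
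\end{abstract}

\section{Introduction}

Let $W^{(1)}$ and $W^{(2)}$ be the edge probability matrices of two networks on $n$ nodes. Unseeded graph matching asks for a solution of
\begin{equation}\label{problem}
\min_{P\in\mathcal P^{n\times n}}\ \frac1n\big\|PW^{(1)}P^T-W^{(2)}\big\|_F ,
\end{equation}
where $\mathcal P^{n\times n}$ is the set of permutation matrices. Each network is observed once, through its adjacency matrix, and no node correspondence is given. We ask how closely the minimum can be approached in polynomial time when the edge probabilities are smooth.

The closest work is \citet{zhang18a}, who showed that consistency is possible in polynomial time when both networks are dense and come from the same Lipschitz graphon. That method groups the nodes around $\log n/\log\log n$ random representatives and tries every matching of the groups. Its proof bounds the loss by $O\{(\log\log n/\log n)^{1/2}\}$. The paper asks for a better rate at feasible cost, and conjectures extensions to piecewise Lipschitz graphons and sub-Gaussian edges. Low-rank graphons are treated in \citet{zhang18b}. Much of the later progress on unseeded matching concerns graphs with correlated edges \citep{ding21,mao23}. Those methods use the correlation to recover a planted permutation. In our setting the two networks may be independent.

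A second line of work approximates general quadratic assignment problems. \citet{afk02} guess the images of a sample of nodes, use them to linearize the objective, and solve a linear program. They reach additive error $\varepsilon$ in the average cost in time $n^{O(\varepsilon^{-2}\log n)}$. \citet{dahan26} reduce this to $n^{O(\varepsilon^{-2}(D+\log(1/\varepsilon)))}$ for instances of VC dimension $D$. Neither bound is polynomial when $\varepsilon\to0$. Moreover, the average cost is the square of the objective in \eqref{problem}, so these analyses need about $\epsilon^{-4}$ guessed nodes for a loss of $\epsilon$. The analysis of \citet{zhang18a} needs $\epsilon^{-2}$.

We show that about $\epsilon^{-2/3}$ guessed nodes suffice for Lipschitz graphons, and about $\epsilon^{-1/\gamma}$ for $\alpha$-H\"older graphons in dimension $d$, where
\[
\gamma=\frac12+\frac{\alpha}{d}.
\]
This yields an oracle inequality with leading factor $1+o(1)$ and remainder $(\log n)^{-\gamma+o(1)}$ (Theorem~\ref{thm:upper}). Only one network has to be smooth, and its latent positions are arbitrary. Sparse networks are covered at the price of one further term. We then prove that, under the randomized Exponential Time Hypothesis, no polynomial-time method satisfies such an inequality with a larger exponent (Theorem~\ref{thm:lower}).

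Our method builds on the linearization of \citet{afk02}. Its analysis uses sensitivity sampling \citep{ls10}, in a regularized form similar to ridge leverage scores \citep{am15}. The main new step is a linear program with free row and column offsets, which confines the sampling problem to differences between rows of the smooth network. The lower bound uses the parity gadget of \citet{cfi92}, which \citet{owwz14} applied to robust graph isomorphism. What we add there is an embedding into smooth graphons that is sound against all couplings and loses arbitrarily little in the exponent.

\section{Set up}\label{sec:setup}

Write $W^{(1)}=\rho U$ and $W^{(2)}=\rho V$, where $U,V\in[0,1]^{n\times n}$ are symmetric and $\rho=\rho_n\in(0,1]$ is a known sparsity level. Given $U$ and $V$, each of the adjacency matrices $A^{(1)},A^{(2)}$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables, with means given by $W^{(1)}$ and $W^{(2)}$ respectively. Any dependence between the two networks is allowed.

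For vectors and matrices alike, $\langle x,y\rangle$ denotes the \emph{average} of the entrywise products, and $\|x\|^2=\langle x,x\rangle$. Thus $\|M\|=\|M\|_F/n$ for an $n\times n$ matrix. The operator norm $\|\cdot\|_{\op}$ is not normalized. We put
\[
\Loss(P)=\|PUP^T-V\|,\qquad \Opt=\min_{P\in\mathcal P^{n\times n}}\Loss(P).
\]
For $\rho=1$ this is the loss in \citet{zhang18a}.

The first network comes from a graphon: $U_{ij}=f(\xi_i,\xi_j)$, where $\xi_i\in[0,1]^d$ and $f$ is symmetric with values in $[0,1]$. Let $\alpha>0$ and $p=\lceil\alpha\rceil-1$. A function on $[0,1]^{2d}$ is $(\alpha,L)$-smooth if its partial derivatives of orders $1,\dots,p$ are bounded by $L$, and those of order $p$ are $(\alpha-p)$-H\"older with constant $L$ in the $\ell_1$ distance. We write $f\in\mathcal F(\alpha,d,L,Q)$ if $[0,1]^d$ has a partition into $Q$ sets such that, on each product of two of them, $f$ agrees with an $(\alpha,L)$-smooth function. This class contains the stochastic block models with $Q$ blocks. Nothing further is assumed about $V$.

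The model of \citet{zhang18a}, which we call the \emph{common Lipschitz model}, is the following special case: $\rho=1$, $f\in\mathcal F(1,1,L,1)$ and $V_{ij}=f(\eta_i,\eta_j)$, where $(\xi_i)$ and $(\eta_i)$ are two possibly dependent samples, each i.i.d.\ uniform.

Throughout, $[K]=\{1,\dots,K\}$ and $\ell=\log\log n$. The constant $C$ may change from line to line.

\section{Our method}

We first explain where the exponent comes from. Cut the latent space into $k$ cells of equal size. On each cell, a row of $U$ is within $\omega\asymp k^{-\alpha/d}$ of a polynomial, so compressing $U$ to this resolution costs $\omega$. Seeds can do better when they are used to measure distances between rows. Slightly more than $k$ well-placed seeds visit every cell. They therefore notice a difference of height $\omega$ between two rows even if it is confined to one cell, and such a difference has norm only $\omega/\sqrt k\asymp k^{-\gamma}$.

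Accordingly, we divide network 1 into $K$ classes, with $K$ much larger than the number of seeds. We guess the classes of a few nodes of network 2, and let a linear program assign classes to all its nodes.

\medskip
\noindent\textbf{Algorithm 1.} The inputs are $A^{(1)},A^{(2)},\rho$, integers $2\le K\le n$ and $m$, and $\theta\in(0,1/20]$. Put $\nu=\lceil30\theta^{-2}\log K\rceil$ and $\tau=C_0\sqrt{n/\rho}$, where $C_0$ is a large absolute constant.
\begin{enumerate}
\item In each adjacency matrix, set to zero the rows and columns of the nodes of degree above $2n\rho$. Divide by $\rho$, and keep the eigencomponents whose eigenvalues exceed $2\tau$ in absolute value. Call the results $\widetilde U$ and $Y$.

\item Cluster the rows of $\widetilde U$ into $K$ nonempty classes by a constant-factor approximation algorithm for $K$-means. Let $c\in[K]^n$ be the labels and $n_1,\dots,n_K$ the class sizes. Let $B$ be the $K\times K$ matrix of block averages of $\widetilde U$, truncated to $[0,1]$. For $z\in[K]^n$ put $B^z=(B_{z_iz_j})_{i,j}$ and $F(z)=\|B^z-Y\|^2$.

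\item Draw a pool $J_1,\dots,J_{K\nu}$ of independent uniform nodes of network 2.

\item For every list of at most $m$ triples $(j,b,q)$, with $j$ in the pool and $b,q\in[K]$, do the following. Define
\[
D(i,a)=\sum_{(j,b,q)\text{ in the list}}\frac{(B_{ab}-Y_{ij})^2}{\nu q},
\qquad
G_X(i,a)=\frac1n\sum_{j=1}^n\sum_{b=1}^KX_{jb}(B_{ab}-Y_{ij})^2 .
\]
Solve the linear program in $X\in\mathbb R^{n\times K}$, $t\in\mathbb R^n$ and $s\in\mathbb R^K$:
\begin{equation}\label{lp}
\begin{aligned}
\text{minimize}\quad&\frac1n\Big\{\sum_{i,a}X_{ia}D(i,a)+\sum_it_i+\sum_an_as_a\Big\}\\
\text{subject to}\quad&X_{ia}\ge0,\qquad \sum_aX_{ia}=1,\qquad\sum_iX_{ia}=n_a,\\
&(1-9\theta)\,G_X(i,a)\le D(i,a)+t_i+s_a\quad\text{for all }i,a.
\end{aligned}
\end{equation}
Draw independent labels $z'_i$ with $\Pr(z'_i=a)=X_{ia}$. Change as few labels as possible to obtain a candidate $z$ with class sizes $n_1,\dots,n_K$.

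\item Run Steps 3 and 4 independently $\lceil\log_2n\rceil$ times, and let $\widehat z$ minimize $F$ among all candidates. Return a permutation matrix $\widehat P$ with $\widehat Pc=\widehat z$.
\end{enumerate}

We now bound the running time. Step 2 takes polynomial time \citep{answ20}, as do Step 1 and each linear program. Inverse-polynomial numerical precision suffices throughout, and we ignore rounding errors. There are at most $(K^3\nu+1)^m$ lists. Our default choice, for large $n$, is
\begin{equation}\label{default}
K=\lceil e^{\ell^2}\rceil,\qquad \theta=\frac1{20\ell},\qquad m=\Big\lfloor\frac{\log n}{\ell^3}\Big\rfloor .
\end{equation}
Then $\nu\asymp\ell^4$, and the number of lists is $n^{O(1/\ell)}=n^{o(1)}$. The algorithm therefore runs in polynomial time, and it does not use $\alpha$, $d$, $L$ or $Q$.

\section{Proof of the error bound}

This section proves the following result.

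\begin{theorem}\label{thm:upper}
Suppose that $n\rho\to\infty$, and let $\widehat P$ be the output of Algorithm 1.
\begin{enumerate}
\item[(a)] Use \eqref{default}. Uniformly over $f\in\mathcal F(\alpha,d,L,Q)$, all latent positions and all $V$, with probability $1-o(1)$,
\[
\Loss(\widehat P)\le\Big(1+\frac C{\log\log n}\Big)\Opt
+C\Big\{\frac{(\log\log n)^7}{\log n}\Big\}^{\frac12+\frac\alpha d}
+C(n\rho)^{-\frac{\alpha}{2\alpha+d}},
\]
where $C$ depends only on $\alpha,d,L,Q$.
\item[(b)] Use \eqref{default}. Let $f$ be any fixed measurable graphon, let the $\xi_i$ be i.i.d.\ uniform, and let $V$ be arbitrary. Then $\Loss(\widehat P)-\Opt\to0$ in probability.
\item[(c)] In the common Lipschitz model, take $K=\lceil\log^3n\rceil$, $\theta=1/20$ and $m=\lfloor\log n/\ell\rfloor$. The running time is polynomial, and with probability $1-o(1)$,
\[
\Loss(\widehat P)\le C\,\frac{(\log\log n)^3}{(\log n)^{3/2}},
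\]
where $C$ depends only on $L$.
\end{enumerate}
\end{theorem}

All three parts follow from one bound for general matrices. Let $\mathsf a_r(M)$ be the $\|\cdot\|$-distance from $M$ to the matrices of rank at most $r$. Let $\mathsf b_K(M)$ be its distance to the matrices with at most $K$ distinct rows. Put
\[
\delta=\mathsf b_K(U)+\min_{r\ge1}\Big\{\mathsf a_r(U)+\sqrt{r/(n\rho)}\Big\}.
\]
Given $\epsilon>0$, let $q_j$ be the smallest positive integer such that
\begin{equation}\label{sens}
h_j^2\le q_j(\|h\|^2+\epsilon^2)\quad\text{for every difference $h$ of two rows of $U$},
\end{equation}
and put $S(\epsilon)=n^{-1}\sum_jq_j$. Since $|h_j|\le1$, we have $q_j\le\lceil\epsilon^{-2}\rceil$.

\begin{proposition}\label{prop}
Fix $U$, $V$ and $\epsilon>0$, and suppose that $K\ge\epsilon^{-2}$ and $m\ge20\nu S(\epsilon)$. With probability at least $1-3/n-n\rho e^{-n\rho/3}$,
\[
\Loss(\widehat P)\le(1+C\theta)\Opt+C\kappa,\qquad \kappa:=\epsilon+\delta+(K/n)^{1/8},
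\]
where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
For the analysis, number the nodes of network 1 so that $\Opt=\|U-V\|$. Put $\Gamma=\Opt+\delta$.

\medskip\noindent\emph{Denoising.}
We use Theorem 2.1 of \citet{llv17}. Let $A$ have independent edges with probabilities $p_{ij}$, and let $d_0=n\max p_{ij}$. The theorem gives the following with probability at least $1-1/n$. If the edges at any set of at most $10n/d_0$ nodes are deleted, leaving a graph $A'$ of maximum degree $d_1$, then $\|A'-\E A\|_{\op}\le C(\sqrt{d_0}+\sqrt{d_1})$.

In our case $d_0\le n\rho$. By Chernoff's bound, a given node has degree above $2n\rho$ with probability at most $e^{-n\rho/3}$. By Markov's inequality, there are more than $10/\rho$ such nodes with probability at most $n\rho e^{-n\rho/3}/10$. The diagonal parts of $U$ and $V$ have operator norm at most 1. Hence, outside an event of probability $2/n+n\rho e^{-n\rho/3}$, the trimmed and rescaled matrices in Step 1 are within $\tau$ of $U$ and $V$ in operator norm. We fix data for which this holds.

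The next calculation is the usual one for singular value thresholding \citep{chatterjee15,xu18}. Let $(M,\widetilde M)$ be $(U,\widetilde U)$ or $(V,Y)$. Then $\|\widetilde M-M\|_{\op}\le3\tau$. Suppose that $r_0$ of the singular values $\sigma_j$ of $M$ exceed $\tau$, and let $M_0$ be the corresponding truncation of $M$. By Weyl's inequality, $\widetilde M$ has rank at most $r_0$. So $\widetilde M-M_0$ has rank at most $2r_0$ and operator norm at most $4\tau$. It follows that, for every $r\ge0$,
\[
\|\widetilde M-M\|^2\le\frac{C}{n^2}\sum_j\min(\sigma_j^2,\tau^2)\le C\Big\{\mathsf a_r(M)^2+\frac r{n\rho}\Big\}.
\]
Since $\mathsf a_r(V)\le\mathsf a_r(U)+\Opt$ and $\mathsf a_0(V)\le1$, we obtain
\begin{equation}\label{denoise}
\|\widetilde U-U\|\le C\delta,\qquad\|Y-V\|\le C\Gamma,\qquad\|Y-V\|_{\op}\le3\tau,\qquad\|Y\|\le C .
\end{equation}
Let $\Pi$ be the orthogonal projection that averages within classes. The $K$-means guarantee gives $\|\widetilde U-\Pi\widetilde U\|\le C\mathsf b_K(\widetilde U)\le C\delta$. By symmetry, $\|\widetilde U-\Pi\widetilde U\Pi\|\le2\|\widetilde U-\Pi\widetilde U\|$. Truncation to $[0,1]$ cannot increase the distance to $U$. Therefore
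\begin{equation}\label{block}
\|B^c-U\|\le C\delta,\qquad F(c)\le C\Gamma^2 .
\end{equation}

\medskip\noindent\emph{A good list of seeds.}
In each class $a$, choose a node whose row of $U$ is closest to the common row $(B_{ac_j})_j$ of $B^c$. Call this row $u_a$. With $Y_i$ the $i$th row of $Y$, define
\[
e_a=(B_{ac_j})_j-u_a,\qquad v_i=u_{c_i}-Y_i,\qquad h_{ia}=u_a-u_{c_i}.
\]
By \eqref{block} and the choice of $u_a$,
\begin{equation}\label{resid}
\frac1n\sum_i\|e_{c_i}\|^2\le C\delta^2,\qquad\frac1n\sum_i\|v_i\|^2\le C\Gamma^2 .
\end{equation}
The vectors $h_{ia}$ form a set $\mathcal H$ of at most $K^2$ differences of rows of $U$. Write $N(h)=(\|h\|^2+\epsilon^2)^{1/2}$.

Consider one run of Steps 3 and 4. Since $q_j\le K$, we may mark the pool members independently, marking $J_l$ with probability $q_{J_l}/K$. The marks are used only in the proof. We study the list of the triples $(J_l,c_{J_l},q_{J_l})$ with $l$ marked. Its expected length is $\nu S(\epsilon)\le m/20$. Define
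\[
\langle x,y\rangle_*=\sum_{l\text{ marked}}\frac{x_{J_l}y_{J_l}}{\nu q_{J_l}},\qquad
\Delta(x,y)=\langle x,y\rangle-\langle x,y\rangle_* .
\]
Then $\langle x,y\rangle_*$ is a sum of $K\nu$ independent terms, and its mean is $\langle x,y\rangle$.

For $h\in\mathcal H$, \eqref{sens} shows that the terms of $\langle h,h\rangle_*/N(h)^2$ lie in $[0,1/\nu]$. Their total mean is at most 1, so their total variance is at most $1/\nu$. By Bernstein's inequality,
\begin{equation}\label{quad}
|\Delta(h,h)|\le\theta N(h)^2\quad\text{for all }h\in\mathcal H,
\end{equation}
except with probability $2K^2e^{-\nu\theta^2/3}\le1/20$.

For cross terms we use Nemirovski's inequality \citep[Corollary 3.5 and Section 5]{dumbgen10}: independent random vectors $Z_l\in\mathbb R^k$ satisfy
\[
\E\Big\|\sum_l(Z_l-\E Z_l)\Big\|_\infty^2\le8\log(2k)\sum_l\E\|Z_l\|_\infty^2 .
\]
Fix $x\in\mathbb R^n$ and put $T(x)=\max_{h\in\mathcal H}|\Delta(h,x)|/N(h)$. Let $Z_l$ be the $l$th term of the vector $(\langle h,x\rangle_*/N(h))_{h\in\mathcal H}$. By \eqref{sens}, $\sum_l\|Z_l\|_\infty^2\le\langle x,x\rangle_*/\nu$. Hence
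\[
\E\,T(x)^2\le8\log(2K^2)\|x\|^2/\nu\le\theta^2\|x\|^2 .
\]
No regularity of $x$ is needed here, and this is why $V$ may be arbitrary. The quantity
\[
R(x)=\|x\|^2+\langle x,x\rangle_*+\theta^{-2}T(x)^2
\]
thus has mean at most $3\|x\|^2$. Apply Markov's inequality three times, using \eqref{resid}. With probability at least $4/5$, the list has length at most $m$, \eqref{quad} holds, and
\begin{equation}\label{Rbound}
\frac1n\sum_iR(e_{c_i})\le C\delta^2,\qquad\frac1n\sum_iR(v_i)\le C\Gamma^2 .
\end{equation}
On this event Step 4 examines the list.

\medskip\noindent\emph{The linear program.}
Let $X^c$ be the indicator matrix of $c$, and put $G=G_{X^c}$. The vector $x=(B_{ac_j}-Y_{ij})_j$ equals $h+v_i+e_a$, where $h=h_{ia}$. It satisfies $G(i,a)=\langle x,x\rangle$ and $D(i,a)=\langle x,x\rangle_*$. By bilinearity,
\begin{align*}
\mathcal E_{ia}&:=G(i,a)-D(i,a)-\Delta(v_i,v_i)-\Delta(e_a,e_a)\\
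&\phantom{:}=\Delta(h,h)+2\Delta(h,v_i)+2\Delta(h,e_a)+2\Delta(v_i,e_a).
\end{align*}
We bound the right side by \eqref{quad} and the inequalities
\begin{align*}
2|\Delta(h,y)|&\le2N(h)T(y)\le\theta N(h)^2+\theta R(y)\qquad(y=v_i,e_a),\\
2|\Delta(v_i,e_a)|&\le(\delta/\Gamma)R(v_i)+(\Gamma/\delta)R(e_a),\\
N(h)^2&\le3G(i,a)+3R(v_i)+3R(e_a)+\epsilon^2 .
\end{align*}
The result is $|\mathcal E_{ia}|\le9\theta G(i,a)+\mu_i+\mu'_a$, where
\[
\mu_i=(10\theta+\delta/\Gamma)R(v_i)+3\theta\epsilon^2,\qquad\mu'_a=(10\theta+\Gamma/\delta)R(e_a).
\]
The terms $\Delta(v_i,v_i)$ and $\Delta(e_a,e_a)$ need not concentrate. Each depends on only one index, however, so the offsets can cancel them. With $t_i=\Delta(v_i,v_i)+\mu_i$ and $s_a=\Delta(e_a,e_a)+\mu'_a$, we get
\begin{equation}\label{sandwich}
(1-9\theta)G(i,a)\le D(i,a)+t_i+s_a\le(1+9\theta)G(i,a)+2\mu_i+2\mu'_a .
\end{equation}
The left inequality says that $(X^c,t,s)$ is feasible. By the right inequality and \eqref{Rbound}, its objective value is at most $(1+9\theta)F(c)+C(\theta\Gamma^2+\delta\Gamma+\epsilon^2)$.

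At any feasible point, the objective of \eqref{lp} equals $n^{-1}\sum_{i,a}X_{ia}\{D(i,a)+t_i+s_a\}$. It is therefore at least $(1-9\theta)\overline F(X)$, where
\[
\overline F(X)=\frac1n\sum_{i,a}X_{ia}G_X(i,a)\ge0 .
\]
So the program has a minimizer $X$. Using $\theta\le1/20$ and $F(c)\le C\Gamma^2$, we find
\begin{equation}\label{frac}
\overline F(X)\le F(c)+C(\theta\Gamma^2+\delta\Gamma+\epsilon^2).
\end{equation}

\medskip\noindent\emph{Rounding.}
Put $w_{ij}=1+2|Y_{ij}|$, so that $\|w\|\le C$ by \eqref{denoise}. As $b$ ranges over $[0,1]$, the value $(b-Y_{ij})^2$ varies by at most $w_{ij}$. The sums defining $\E F(z')$ and $\overline F(X)$ differ only in their diagonal terms, hence by at most $n^{-2}\sum_iw_{ii}\le\|w\|/\sqrt n$. Changing $z'_i$ changes $F(z')$ by at most $2n^{-2}\sum_jw_{ij}$, so the Efron--Stein inequality gives $\operatorname{Var}F(z')\le C\|w\|^2/n$.

The size of class $a$ under $z'$ has mean $n_a$ and variance at most $n_a$. The number $I$ of changed labels thus satisfies $\E I\le\sum_a\sqrt{n_a}\le\sqrt{Kn}$. These changes affect at most $2In$ matrix entries, so $|F(z)-F(z')|\le\|w\|\sqrt{2I/n}$ by Cauchy--Schwarz. Altogether,
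\[
\E|F(z)-\overline F(X)|\le C(K/n)^{1/4}.
\]
Apply Markov's inequality at level $1/10$ and combine it with \eqref{frac}. Each run then produces, with probability at least $(4/5)(9/10)>1/2$, a candidate with
\begin{equation}\label{best}
F(z)-F(c)\le C(\theta\,\Opt^2+\kappa\,\Opt+\kappa^2).
\end{equation}
Hence $\widehat z$ satisfies \eqref{best} with probability at least $1-1/n$.

\medskip\noindent\emph{From $Y$ to $V$.}
Since $\|Y-V\|$ may be of order $\Opt$, the triangle inequality would lose a constant factor. Instead put $Z=B^{\widehat z}-B^c$ and use the identity
\begin{equation}\label{identity}
\|B^{\widehat z}-V\|^2-\|B^c-V\|^2=F(\widehat z)-F(c)+2\langle Z,Y-V\rangle .
\end{equation}
We have $\|Z\|\le F(\widehat z)^{1/2}+F(c)^{1/2}\le C(\Opt+\kappa)$. Let $r$ attain the minimum in the definition of $\delta$, and let $U_r$ be a best rank-$r$ approximation of $U$. The matrix $Z_1=\widehat PU_r\widehat P^T-U_r$ has rank at most $2r$. As $B^{\widehat z}=\widehat PB^c\widehat P^T$, we also have $\|Z-Z_1\|\le2\|B^c-U_r\|\le C\delta$. By \eqref{denoise},
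\[
|\langle Z,Y-V\rangle|\le\sqrt{2r}\,\|Z_1\|\,\frac{3\tau}n+\|Z-Z_1\|\,\|Y-V\|\le C\delta(\Opt+\kappa).
\]
Insert this bound, \eqref{best} and $\|B^c-V\|\le\Opt+C\delta$ into \eqref{identity}. We obtain
\[
\|B^{\widehat z}-V\|^2\le(1+C\theta)\Opt^2+C\kappa\,\Opt+C\kappa^2\le\{(1+C\theta)\Opt+C\kappa\}^2 .
\]
Finally, $\Loss(\widehat P)\le\|B^{\widehat z}-V\|+\|B^c-U\|$, and \eqref{block} completes the proof.
\end{proof}

It remains to see what smoothness says about $\delta$ and $S$.

\begin{lemma}\label{lem:smooth}
Let $f\in\mathcal F(\alpha,d,L,Q)$. There is $C_1=C_1(\alpha,d,L,Q)\ge1$ such that, for all latent positions and all $k\in[n]$,
\[
\mathsf a_k(U)\le C_1k^{-\alpha/d},\qquad\mathsf b_k(U)\le C_1k^{-\min(\alpha,1)/d},\qquad S(C_1k^{-\gamma})\le C_1k .
\]
\end{lemma}

\begin{proof}
Cut $[0,1]^d$ into $\lceil k^{1/d}\rceil^d$ equal cubes. Group the nodes by their cube and their smoothness piece, and split the groups further so that each has at most $2n/k$ nodes. This can be done with at most $Ck$ groups.

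Two rows indexed by the same group differ entrywise by at most $Ck^{-\min(\alpha,1)/d}$. By Taylor's theorem, the restriction of any row to a group $\mathcal G$ is entrywise within $\omega=Ck^{-\alpha/d}$ of a polynomial of degree at most $p$ in $\xi_j$. These polynomials form a subspace of $\mathbb R^{\mathcal G}$ of bounded dimension. Thus $\mathsf b_{Ck}(U)\le Ck^{-\min(\alpha,1)/d}$ and $\mathsf a_{Ck}(U)\le\omega$. Both quantities are nonincreasing in the index and at most 1, so the first two claims follow.

For $j\in\mathcal G$, let $\pi_j$ be the $j$th diagonal entry of the orthogonal projection onto this subspace. Summing traces gives $\sum_{j=1}^n\pi_j\le Ck$. Let $h$ be a difference of two rows, and choose $y$ in the subspace with $|h_j-y_j|\le2\omega$ on $\mathcal G$. Then
\[
y_j^2\le\pi_j\sum_{i\in\mathcal G}y_i^2\le n\pi_j\big(2\|h\|^2+16\omega^2/k\big),
\]
and so
\[
h_j^2\le2y_j^2+8\omega^2\le(32n\pi_j+8k)\big(\|h\|^2+\omega^2/k\big).
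\]
Averaging over $j$ gives $S(\omega/\sqrt k)\le32\sum_j\pi_j+8k+1\le Ck$. The third claim follows because $S$ is nonincreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We apply Proposition~\ref{prop} conditionally on $U$ and $V$.

(a) Take $k=\lfloor m/(20C_1\nu)\rfloor\asymp\ell^{-7}\log n$ and $\epsilon=C_1k^{-\gamma}$. Lemma~\ref{lem:smooth} gives $m\ge20\nu S(\epsilon)$. Both $K$ and $n/K$ grow faster than every power of $\log n$. So for large $n$ we have $K\ge\epsilon^{-2}$ and $\mathsf b_K(U)+(K/n)^{1/8}\le\epsilon$. The choice $r=\lceil(n\rho)^{d/(2\alpha+d)}\rceil$ bounds the rest of $\delta$ by $C(n\rho)^{-\alpha/(2\alpha+d)}$.

(b) Take $\epsilon=(\log n)^{-1/3}$. The conditions of the proposition hold for large $n$, because $S(\epsilon)\le\lceil\epsilon^{-2}\rceil$. Given $\zeta>0$, choose a step graphon within $\zeta$ of $f$ in $L^2$, and let $r$ be its number of blocks. Then $\E\,\mathsf b_r(U)^2\le\zeta^2+1/n$. Once $K\ge r$, we have $\delta\le2\mathsf b_r(U)+\sqrt{r/(n\rho)}$. As $\zeta$ is arbitrary, $\delta\to0$ in probability. Also $\theta\,\Opt\le\theta\to0$.

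(c) There are $n^{9+o(1)}$ lists, and $\nu\asymp\ell$. Define $k$ and $\epsilon$ as in (a). Now $k\asymp\ell^{-2}\log n$ and $\epsilon\asymp\ell^3(\log n)^{-3/2}$. For large $n$ we have $K\ge\epsilon^{-2}$ and $\delta\le C(K^{-1}+n^{-1/3})$, so $\kappa\le C\epsilon$. To bound $\Opt$, match the two latent samples in increasing order. Corresponding order statistics have equal means and variances at most $1/(4n)$. Hence $\E\,\Opt^2\le4L^2/n$, and $\Opt\le n^{-1/4}$ with probability $1-o(1)$.
\end{proof}

\section{Proof of optimality}

We assume the randomized Exponential Time Hypothesis. By the sparsification lemma of \citet{ipz01}, it implies that no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $N$ clauses in time $2^{o(N)}$. In this section we keep the notation of Section~\ref{sec:setup} and the exponent $\gamma$, and reuse other symbols.

\begin{theorem}\label{thm:lower}
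Assume the randomized Exponential Time Hypothesis. Fix $\alpha,L>0$, $d\ge1$, $\Lambda\ge1$ and $\gamma'>1/2+\alpha/d$. Let $\rho=1$, $U_{ij}=f(\xi_i,\xi_j)$ and $V_{ij}=g(\eta_i,\eta_j)$, where the two networks are independent and all latent positions are i.i.d.\ uniform on $[0,1]^d$. No randomized polynomial-time algorithm satisfies, for all large $n$,
\[
\inf_{f,g\in\mathcal F(\alpha,d,L,1)}\Pr\Big\{\Loss(\widehat P)\le\Lambda\,\Opt+(\log n)^{-\gamma'}\Big\}\ge\frac23 .
\]
\end{theorem}

We start from a result of \citet{mr10}, which builds on \citet{hastad01}. A 3-CNF formula with $N$ clauses can be transformed in polynomial time into a system of at most $N^{1+o(1)}$ equations
\[
s_{v(e,1)}s_{v(e,2)}s_{v(e,3)}=b_e,\qquad s_v,b_e\in\{\pm1\},
\]
with the following property. If the formula is satisfiable, a fraction $1-o(1)$ of the equations can be satisfied. Otherwise at most a fraction $1/2+o(1)$ can.

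To make the three variables in each equation distinct, replace $s_1s_2s_3=b$ by $s_1y_1y_2=1$, $s_2y_2y_3=1$ and $s_3y_3y_1=b$, with new variables $y_i$. This preserves the least number of violated equations. Repeating all equations equally often if necessary, we obtain a system of $M$ equations with $N\le M\le N^{1+o(1)}$. Let $M_0$ be its least number of violated equations. Then
\begin{equation}\label{gap}
M_0=o(M)\ \text{ if the formula is satisfiable},\qquad M_0\ge M/7\ \text{ otherwise}.
\end{equation}

We now build two graphons from this system. Fix a multiple $t$ of $d$ with $\gamma+1/t<\gamma'$. Constants may depend on $\alpha,d,L,t$. Put $q=\lceil(4M)^{1/t}\rceil$ and $k=q^t$, so that $4M\le k\le CM$. Cut $[0,1]^d$ into $k$ equal cubes indexed by $[q]^t$, and give each equation and each variable its own cube. For a point $x$, let $c(x)\in[q]^t$ be the index of its cube.

Let $\mathcal S=\{w\in\{\pm1\}^3:w_1w_2w_3=1\}$, a group of order four. On the unit cube, fix a smooth $[0,1]$-valued function $\phi$ that vanishes near the boundary and equals 1 on four disjoint congruent subcubes indexed by $\mathcal S$. Fix smooth $[0,1]$-valued bumps $\chi_w$, $w\in\mathcal S$, supported inside these subcubes. We take them to correspond under the translations between the subcubes, and to equal 1 on sets of positive measure. Put $\vartheta_i=\sum_ww_i\chi_w$ for $i=1,2,3$. Then
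\begin{equation}\label{bumps}
\int\vartheta_i=\int\vartheta_i\phi=0,\qquad\vartheta_1\vartheta_2\vartheta_3\ge0 .
\end{equation}
Copy $\phi$ and the $\vartheta_i$ into each of the $k$ cubes by rescaling, and keep their names.

Let $\psi_0=1$. Let $\psi_1,\dots,\psi_{t+1}$ be the functions
\[
\phi(x)\,\frac{c_j(x)-(q+1)/2}{q}\quad(j=1,\dots,t),\qquad\qquad\phi(x)-\int\phi,
\]
normalized in $L^2([0,1]^d)$. The normalizing factors are bounded above and below uniformly in $q\ge2$. For a uniform point $x$, the digits $c_j(x)$ and the position of $x$ within its cube are independent. So $\psi_0,\dots,\psi_{t+1}$ are orthonormal. Define
\[
H(x,y)=\sum_{j=0}^t\big\{\psi_j(x)\psi_{j+1}(y)+\psi_{j+1}(x)\psi_j(y)\big\}.
\]
This kernel will force a good matching to respect the cubes.

If $x$ lies in the cube of equation $e$ and $y$ in the cube of variable $v(e,i)$, put
\[
E_b(x,y)=E_b(y,x)=b_e\,\vartheta_i(x)\vartheta_1(y).
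\]
Put $E_b=0$ elsewhere. Define $E_1$ in the same way, with every $b_e$ replaced by 1. Our graphons are
\[
f=\frac12+\lambda\Big(H+\frac{E_1}q\Big),\qquad g=\frac12+\lambda\Big(H+\frac{E_b}q\Big),\qquad\lambda=c_0k^{-\alpha/d}.
\]
Near the boundaries of the cubes, each $\psi_j$ takes a single constant value and each $\vartheta_i$ vanishes. So $f-\frac12$ and $g-\frac12$ are smooth, and their derivatives of each fixed order $j\ge0$ are $O(\lambda k^{j/d})$. Over a distance $u$, a derivative of order $p$ therefore changes by at most $C\lambda k^{p/d}\min(1,k^{1/d}u)\le Cc_0u^{\alpha-p}$. Thus $f,g\in\mathcal F(\alpha,d,L,1)$ for a small enough constant $c_0>0$.

Let $(X,Y)$ be a coupling of two uniform points of $[0,1]^d$, and let $(X',Y')$ be an independent copy. Put $\mathcal L=\|f(X,X')-g(Y,Y')\|_2$, where $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

\begin{lemma}\label{lem:gadget}
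Every coupling satisfies $M_0\le C(kq\mathcal L/\lambda)^2$. There is a measure-preserving map $T$ such that the coupling $Y=T(X)$ satisfies $(kq\mathcal L/\lambda)^2\le24M_0$.
\end{lemma}

\begin{proof}
We begin with the second claim. An element $w\in\mathcal S$ acts on a cube by translating subcube $w'$ to subcube $ww'$ and fixing all other points. This preserves $\phi$ and multiplies $\vartheta_i$ by $w_i$. Take an optimal assignment $s$. Let $T$ act by $(s_v,s_v,1)$ on the cube of variable $v$, by $(b_es_{v(e,i)})_{i\le3}\in\mathcal S$ on the cube of a satisfied equation $e$, and trivially elsewhere. Then $g(Tx,Ty)=f(x,y)$, except on six pairs of cubes for each violated equation. On those pairs the difference is at most $2\lambda/q$, which proves the claim.

Now take any coupling, and put $D_j=\psi_j(X)-\psi_j(Y)$, with $\psi_{-1}=0$. On each cube, $\psi_j$ is an affine function of $\phi$. By \eqref{bumps}, the kernels $E_1$ and $E_b$ therefore annihilate $\psi_j$. Orthonormality gives, for $0\le j\le t$,
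\[
\int\{f(x,y)-\tfrac12\}\psi_j(y)\,dy=\lambda\{\psi_{j-1}(x)+\psi_{j+1}(x)\},
\]
and the same holds for $g$. Subtract the two identities, and write $\E'$ for expectation over $(X',Y')$:
\[
\lambda(D_{j-1}+D_{j+1})=\E'\big[\{f(X,X')-\tfrac12\}\{\psi_j(X')-\psi_j(Y')\}\big]
+\E'\big[\{f(X,X')-g(Y,Y')\}\psi_j(Y')\big].
\]
Since $|f-\frac12|\le C\lambda$, we get $\|D_{j+1}\|_2\le\|D_{j-1}\|_2+C\|D_j\|_2+\mathcal L/\lambda$. Starting from $D_{-1}=D_0=0$, this gives $\|D_j\|_2\le C\mathcal L/\lambda$ for all $j\le t+1$. Consequently $\|H(X,X')-H(Y,Y')\|_2\le C\mathcal L/\lambda$, and hence
\begin{equation}\label{edges}
\E\{E_1(X,X')-E_b(Y,Y')\}^2\le C(q\mathcal L/\lambda)^2 .
\end{equation}
If $\phi(X)=1$ and $c_j(X)\ne c_j(Y)$, then
\[
\frac1q\le\frac{|c_j(X)-c_j(Y)|}q\le C|D_j|+|1-\phi(Y)|\le C(|D_j|+|D_{t+1}|).
\]
By Markov's inequality,
\begin{equation}\label{colors}
\Pr\{\phi(X)=1,\ c(X)\ne c(Y)\}\le C(q\mathcal L/\lambda)^2 .
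\end{equation}

We next decode an assignment. For a cube $a$, let $\Omega_a$ be the set of its points at which $|\vartheta_1|=1$. This set has measure $p_0/k$ for a constant $p_0>0$, and on it $\phi=|\vartheta_2|=|\vartheta_3|=1$. Independently for each $a$, draw $(X_a,Y_a)$ from the coupling conditioned on $X\in\Omega_a$. Let $s_v$ be the sign of $\vartheta_1(X_v)\vartheta_1(Y_v)$, with the sign of zero taken to be 1.

By \eqref{colors}, the probability that some $Y_a$ falls outside cube $a$ is at most $Ck(q\mathcal L/\lambda)^2$. There are at most $k$ equations. So this event contributes at most $C(kq\mathcal L/\lambda)^2$ to the expected number of violations.

Suppose that every $Y_a$ lies in cube $a$. Call $(e,i)$ bad if $|E_1(X_e,X_v)-E_b(Y_e,Y_v)|\ge1$, where $v=v(e,i)$. The sets $\Omega_e\times\Omega_v$ are disjoint and have measure $(p_0/k)^2$. So by \eqref{edges}, the expected number of bad pairs is at most $C(kq\mathcal L/\lambda)^2$. If $(e,i)$ is not bad, then $E_b(Y_e,Y_v)$ has the sign of $E_1(X_e,X_v)\in\{\pm1\}$, which means that
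\[
b_e\,s_{v(e,i)}\,\vartheta_i(X_e)\vartheta_i(Y_e)>0 .
\]
If this holds for $i=1,2,3$, then multiplying the three inequalities and using \eqref{bumps} shows that equation $e$ is satisfied. The expected number of violated equations is therefore at most $C(kq\mathcal L/\lambda)^2$. It is also at least $M_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\sigma=k^{-\gamma-1/t}$, so that $\sigma\asymp\lambda\sqrt M/(kq)$. Apply \eqref{gap} and Lemma~\ref{lem:gadget}. If the formula is satisfiable, the coupling given by $T$ has $\mathcal L=o(\sigma)$. Otherwise every coupling has $\mathcal L\ge c_1\sigma$, for a constant $c_1>0$. Choose $\beta<1$ with $\beta\gamma'>\gamma+1/t$, and set $n=\lceil\exp(k^\beta)\rceil$. Then $(\log n)^{-\gamma'}$ and every fixed negative power of $n$ are $o(\sigma)$.

We transfer this gap to the sampled matrices. The expected 1-Wasserstein distance between the uniform law and the empirical law of $n$ uniform points is $O(n^{-1/(d+2)})$, as one sees by counting points in cubes of side about $n^{-1/(d+2)}$. The graphons are bounded and $\min(\alpha,1)$-H\"older, uniformly in $k$. Moving their arguments along these optimal transports therefore changes them by $o_P(\sigma)$ in $L^2$.

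A permutation couples the empirical laws of $(\xi_i)$ and $(\eta_i)$. Composing it with the two optimal transports gives a coupling of uniform laws. In the unsatisfiable case it follows that $\Opt\ge c_1\sigma-o_P(\sigma)$. In the satisfiable case,
\[
\E\Big[n^{-2}\sum_{i,j}\{f(\xi_i,\xi_j)-g(T\xi_i,T\xi_j)\}^2\Big]\le\mathcal L^2+1/n=o(\sigma^2).
\]
The points $T\xi_i$ are i.i.d.\ uniform. An optimal transport between their empirical law and that of the $\eta_j$ is attained by a permutation, and this permutation shows that $\Opt=o_P(\sigma)$.

Suppose that the algorithm in the statement exists. Given a formula, construct $f$ and $g$, sample the two networks, and run the algorithm. Compute $\Loss(\widehat P)$ from the sampled $U$ and $V$, and accept if it is below $c_1\sigma/2$. This accepts satisfiable formulas with probability at least $2/3-o(1)$, and unsatisfiable ones with probability $o(1)$. Computing the entries of $U$ and $V$ to accuracy $n^{-3}$ changes the law of the networks by $O(1/n)$ in total variation, so finite precision suffices. The running time is $n^{O(1)}=\exp(N^{\beta+o(1)})=2^{o(N)}$, a contradiction.
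\end{proof}

\section{Discussions}

The Bernoulli assumption entered the proof of Proposition~\ref{prop} only through the operator norm of the noise. For $\rho=1$ and independent, uniformly sub-Gaussian noise, this norm is $O(\sqrt n)$ with probability $1-o(1)$ \citep[Corollary 4.4.8]{vershynin18}. Theorem~\ref{thm:upper} then holds with the trimming omitted and $C_0$ scaled by the noise level. Together with part (a), this gives the guarantees for sub-Gaussian edges and piecewise Lipschitz graphons anticipated by \citet{zhang18a}, though by a different algorithm.

The condition $n\rho\to\infty$ cannot be dropped for any estimator. Draw two independent networks from the graphon on $[0,1]^2$ that equals 1 when its arguments lie in the same half, and 0 otherwise. Then $\Opt\to0$ in probability. Also $\Loss(P)^2=2u(1-u)$, where $u$ is the fraction of nodes matched to a node of the same half. If $n\rho$ stays bounded, a constant fraction of the nodes of network 1 is isolated with probability $1-o(1)$. Given the data and the halves of all other nodes, an isolated node lies in either half with probability at least $(1-\rho)^n/2$. So $u$ stays away from both 0 and 1.

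Both theorems extend to quasi-polynomial time. With a budget of $\exp\{O(\log^an)\}$ for a fixed $a\ge1$, take $m=\lfloor\ell^{-3}\log^an\rfloor$ in the algorithm and $n=\lceil\exp(k^{\beta/a})\rceil$ in the reduction. The same proofs show that the optimal exponent for dense networks becomes $a\gamma$.

We close with the limits of these results. Theorem~\ref{thm:lower} concerns oracle inequalities, and its proof uses two different graphons. It does not exclude faster rates under the promise that the graphons are exactly equal, and we do not claim that Theorem~\ref{thm:upper}(c) is optimal. We have also not shown that the powers of $\log\log n$, or the sparse term in Theorem~\ref{thm:upper}(a), are necessary. Finally, the enumeration in Step 4 is polynomial but far from practical.

\end{document}
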